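# A Short Proof of Incremental Attractivity for Filtered Projection-based Integrators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The filtered hybrid integrator-gain system (FHIGS) is an integrator, possibly with leakage, whose state is confined by projection to an interval set by a filtered copy of its input. Chu, van den Eijnden, Heertjes and Heemels stated, with a sketch of proof, that any two responses to the same bounded differentiable input approach each other if the filter matrix is Hurwitz. This paper gives a short and complete proof, which needs no analysis of switching between modes. If two responses stayed apart, the filter output would have a bounded integral while staying away from zero, which is impossible. The sign conditions on the sector gains turn out to be unnecessary. For the structure with two Hurwitz filters, the same argument gives a necessary and sufficient condition for attractivity under all bounded differentiable inputs.

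## I. Introduction

Nonlinear integrators are used in motion control to reduce the phase lag of linear integration. They are commonly tuned with describing functions, which are computed from a periodic response to a sinusoid. Such a computation represents the long-term behavior of the element only if the initial condition is eventually forgotten.

The hybrid integrator-gain system (HIGS) [1] uses projection to confine the input and output of an integrator to a sector. Its incremental input-to-state stability is studied in [2]. In FHIGS, introduced by Chu et al. [3], the sector constrains a filtered input instead. The describing function of FHIGS is justified by [3, Theorem 2], which asserts that the open-loop element with one Hurwitz filter forgets its initial condition under bounded differentiable inputs. The sketch given there follows [2]. It combines a dissipation inequality, a discussion of the active modes, and a sequence of shrinking boxes. The delicate case is the pure integrator, for which two responses keep a constant distance while neither is projected. We know of no other proof.

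We view the sector as a moving interval whose lower end can only push up and whose upper end can only push down. This description is standard for the Skorokhod problem [4, Definition 2.2]. Our comparison of two responses adapts the usual uniqueness argument for that problem [4, Proposition 2.8], which is also familiar from the play operator of hysteresis theory [5]. Projected dynamics are related to moving constraint sets in [6], and convergence in a common moving set under strong monotonicity is treated in [7]. The step added here is to keep the common input as the middle term of the comparison and to integrate it. This settles the pure integrator, for which strong monotonicity fails.

The paper makes two contributions.

(i) We prove [3, Theorem 2] directly from the definition of the projection, with its assumption $k_2>0\ge k_1$ on the sector gains relaxed to $k_1<k_2$.

(ii) For FHIGS with two Hurwitz filters $F_1$ and $F_2$, we show that attractivity fails for some bounded differentiable input exactly when there is no leakage and $F_1(0)=0\ne F_2(0)$.

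Section II presents the model and the one property of the projection that is needed. The main proof is in Section III, and the two-filter structure is treated in Section IV. Examples and conclusions follow in Sections V and VI.

## II. Projected dynamics on a moving interval

### A. Filter and sector

Throughout, $\omega_h>0$, $\alpha_h\ge0$ and $k_1<k_2$. In the simplified FHIGS structure of [3, Section V], a differentiable scalar input $v_1$ drives the filter

$$
\dot x_v=A_vx_v+B_vv_1,\qquad v_2=C_vx_v+D_vv_1, \tag{1}
$$

with transfer function $F$. The pair formed by the integrator state $x_h$ and the filter output $v_2$ must remain in the sector

$$
S=\{(x,v)\mid (x-k_1v)(x-k_2v)\le0\}=\{(x,v)\mid \ell(v)\le x\le r(v)\}, \tag{2}
$$

where $\ell(v)=\min(k_1v,k_2v)$ and $r(v)=\max(k_1v,k_2v)$. Both functions are Lipschitz with constant $k_h=\max(|k_1|,|k_2|)$, and $r(v)-\ell(v)=(k_2-k_1)|v|$.

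### B. Projection and responses

The unprojected velocity of $x_h$ is $f=-\alpha_hx_h+\omega_hv_1$. The projection in [3] may change only this velocity, and the constraint involves only $(x_h,v_2)$. The dynamics therefore take the planar form (see also [8])

$$
\dot x_h=\operatorname*{arg\,min}_{w\,:\,(w,\dot v_2)\in T_S(x_h,v_2)}|w-f|, \tag{3}
$$

where $T_S$ is the tangent cone to $S$.

A *response* to $v_1$ is a locally absolutely continuous function $x_c=(x_h,x_v)$ on $[0,\infty)$ that satisfies (1), keeps $(x_h,v_2)$ in $S$, and satisfies (3) almost everywhere. As in [3, Theorem 2], we compare given responses and do not address their existence.

### C. Direction of the projection

**Lemma 1.** *Along every response, for almost all $t$,*

$$
x_h>\ell(v_2)\ \Longrightarrow\ \dot x_h\le f,\qquad\quad x_h<r(v_2)\ \Longrightarrow\ \dot x_h\ge f. \tag{4}
$$

*Proof.* If $x_h>\ell(v_2)$, then $v_2\neq0$. Near $(x_h,v_2)$, the set $S$ then coincides with a half-plane $\{(x,v)\mid x\le kv\}$, where $k\in\{k_1,k_2\}$. The admissible $w$ in (3) thus form either $\mathbb R$ or $(-\infty,k\dot v_2]$. In both cases, the admissible point nearest to $f$ is at most $f$. The second implication is symmetric. ∎

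**Remark 1.** For $v_2\ne0$, the same half-planes give the piecewise linear model of [3, Theorem 1] for the present structure:

$$
\dot x_h=\begin{cases}
k_1\dot v_2&\text{if } x_h=k_1v_2 \text{ and } v_2(k_1\dot v_2-f)>0,\\
k_2\dot v_2&\text{if } x_h=k_2v_2 \text{ and } v_2(k_2\dot v_2-f)<0,\\
f&\text{otherwise.}
\end{cases}
$$

At $v_2=0$, this formula returns $f$, whereas (3) clips $f$ to $[\ell(\dot v_2),r(\dot v_2)]$. Both premises in (4) are false there, so (4) holds for either model. Since Theorem 1 below uses only (1), (2) and (4), it covers both.

## III. Incremental attractivity of simplified FHIGS

### A. Main result

The following statement contains [3, Theorem 2]. A prime marks the second of two responses, and $\delta$ denotes a difference, as in $\delta x_h=x_h-x_h'$.

**Theorem 1.** *Let $\omega_h>0$, $\alpha_h\ge0$, $k_1<k_2$, and let $A_v$ be Hurwitz. Any two responses $x_c$ and $x_c'$ to the same bounded differentiable input $v_1$ satisfy*

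$$
\lim_{t\to\infty}\|x_c(t)-x_c'(t)\|=0 .
$$

*Proof.* Since $A_v$ is Hurwitz and $v_1$ is bounded, $x_v$ and $x_v'$ are bounded and $\delta x_v\to0$. Hence $\delta v_2\to0$, and $x_h$ and $x_h'$ are bounded by (2). As the two responses can be interchanged, it suffices to show that $\limsup_{t\to\infty}\delta x_h(t)\le0$.

Fix $\varepsilon>0$ and choose $T$ such that $k_h|\delta v_2|\le\varepsilon$ on $[T,\infty)$. On this interval, $x_h'\ge\ell(v_2)-\varepsilon$ and $x_h\le r(v_2')+\varepsilon$, that is,

$$
x_h-\ell(v_2)\ge\delta x_h-\varepsilon,\qquad r(v_2')-x_h'\ge\delta x_h-\varepsilon . \tag{5}
$$

By Lemma 1, for almost all $t\ge T$ with $\delta x_h(t)>\varepsilon$,

$$
\dot x_h+\alpha_hx_h\ \le\ \omega_hv_1\ \le\ \dot x_h'+\alpha_hx_h' . \tag{6}
$$

At these times, $\frac{d}{dt}\delta x_h\le-\alpha_h\delta x_h\le0$. So if $\delta x_h\le2\varepsilon$ at some time in $[T,\infty)$, the same holds at all later times. It remains to show that such a time exists.

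Suppose that $\delta x_h>2\varepsilon$ on all of $[T,\infty)$. Then $\frac{d}{dt}\delta x_h\le-2\varepsilon\alpha_h$ almost everywhere on this interval, which forces $\alpha_h=0$. Integrating (6) gives

$$
x_h(t)-x_h(T)\ \le\ \omega_h\int_T^tv_1\,d\tau\ \le\ x_h'(t)-x_h'(T),
$$

so $\int_T^tv_1\,d\tau$ is bounded in $t$. By (1), we have $x_v=A_v^{-1}(\dot x_v-B_vv_1)$. With $F(0)=D_v-C_vA_v^{-1}B_v$, it follows that

$$
\int_T^tv_2\,d\tau=F(0)\int_T^tv_1\,d\tau+C_vA_v^{-1}\big(x_v(t)-x_v(T)\big) \tag{7}
$$

is bounded as well. On the other hand, (5) gives

$$
(k_2-k_1)|v_2|=r(v_2)-\ell(v_2)\ge x_h-\ell(v_2)>\varepsilon\quad\text{on }[T,\infty). \tag{8}
$$

The continuous function $v_2$ thus has constant sign and is bounded away from zero, so its integral is unbounded. This is a contradiction.

Hence $\limsup_{t\to\infty}\delta x_h(t)\le2\varepsilon$ for every $\varepsilon>0$. ∎

**Remark 2.** A periodic function that tends to zero vanishes identically. Under the assumptions of Theorem 1, a periodic input therefore has at most one response with the same period, and such a response attracts all others. This is the property needed for the describing function in [3].

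**Remark 3.** The derivation of (5) and (6) also applies with $T=0$ and $\varepsilon=k_h\sup_{\tau\ge0}|\delta v_2(\tau)|$. It gives

$$
|\delta x_h(t)|\le\max\Big\{|\delta x_h(0)|,\ k_h\sup_{\tau\ge0}\big|C_ve^{A_v\tau}\delta x_v(0)\big|\Big\},\qquad t\ge0 .
$$

This is the analogue of the classical sup-norm estimate for the play operator [5]. For Hurwitz $A_v$, it yields the incremental Lyapunov stability announced without proof in [3, Remark 3].

### B. Comparison with the earlier argument

The sketch in [3] splits the plane of increments into two regions and asserts a dissipation inequality on one of them. Here the inequality that is needed is read off from the outer terms of (6). The sequence of boxes and entry times is replaced by a single $\varepsilon$.

The main difference concerns $\alpha_h=0$. The sketch obtains entry into a box by arguing that a bounded input forces the integrator mode to end. Boundedness alone does not ensure this (Section V-B). Moreover, boundedness of $v_1$ and decay of $\delta v_2$ do not by themselves imply attractivity, as the first paragraph of the proof of Theorem 2 shows. A proof must use a relation between $v_1$ and $v_2$. Identity (7) supplies that relation and makes it unnecessary to know which modes occur.

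## IV. Incremental attractivity with two filters

In the general structure of [3, Section II], a differentiable input $e$ drives two filters

$$
\dot x_{v_i}=A_{v_i}x_{v_i}+B_{v_i}e,\qquad v_i=C_{v_i}x_{v_i}+D_{v_i}e,\qquad i=1,2, \tag{9}
$$

with transfer functions $F_1$ and $F_2$. Responses $x_c=(x_h,x_{v_1},x_{v_2})$ are defined as before, with (9) in place of (1).

**Theorem 2.** *Let $\omega_h>0$, $\alpha_h\ge0$, $k_1<k_2$, and let $A_{v_1}$ and $A_{v_2}$ be Hurwitz. The following are equivalent.*

*(a) For every bounded differentiable input $e$, the difference of any two responses tends to zero.*

*(b) $\alpha_h>0$, or $F_1(0)\ne0$, or $F_2(0)=0$.*

*Proof.* Suppose that (b) fails. Take $e\equiv1$ and start both filters at equilibrium. Then $v_1\equiv0$, $f\equiv0$ and $v_2\equiv F_2(0)\ne0$. Every constant $x_h$ strictly between $\ell(v_2)$ and $r(v_2)$ gives a response, so (a) fails.

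Now assume (b). As before, all states are bounded and the differences of the filter states decay exponentially. Let $\eta=\omega_h|\delta v_1|$. Given $\varepsilon>0$, choose $T$ such that $k_h|\delta v_2|\le\varepsilon$ on $[T,\infty)$ and $\int_T^\infty\eta\,d\tau\le\varepsilon$. Then (5) holds, and Lemma 1, whose proof uses only (2) and (3), gives

$$
\dot x_h+\alpha_hx_h\ \le\ \omega_hv_1\ \le\ \dot x_h'+\alpha_hx_h'+\eta \tag{10}
$$

for almost all $t\ge T$ with $\delta x_h(t)>\varepsilon$. At these times, $\frac d{dt}\delta x_h\le-\alpha_h\delta x_h+\eta$. So if $\delta x_h\le2\varepsilon$ at some time in $[T,\infty)$, then $\delta x_h\le3\varepsilon$ at all later times.

Suppose instead that $\delta x_h>2\varepsilon$ on $[T,\infty)$. Then

$$
\delta x_h(t)\le\delta x_h(T)-2\varepsilon\alpha_h(t-T)+\varepsilon,
$$

which forces $\alpha_h=0$. Integrating (10) shows that $\int_T^tv_1\,d\tau$ is bounded. Identity (7), applied to each filter, gives

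$$
\int_T^tv_i\,d\tau=F_i(0)\int_T^te\,d\tau+O(1),\qquad i=1,2 .
$$

By (b), either $F_2(0)=0$, or $F_1(0)\ne0$ and hence $\int_T^te\,d\tau$ is bounded. In both cases $\int_T^tv_2\,d\tau$ is bounded, which contradicts (8).

Thus $\limsup_{t\to\infty}\delta x_h(t)\le3\varepsilon$ for every $\varepsilon>0$. Interchanging the responses proves (a). ∎

## V. Examples

Both examples use the simplified structure with $F=1$, $\alpha_h=0$ and $\omega_h=1$.

### A. An unbounded input

Let $k_1=0$, $k_2=2$ and $v_1(t)=\exp(t)$. For each $c\in(-1,1)$, the function $x_h(t)=\exp(t)+c$ satisfies $\dot x_h=v_1$ and stays strictly inside the sector. These responses keep a constant distance from each other. Boundedness of the input therefore cannot be dropped from Theorem 1.

### B. An integrator mode that never ends

Let $k_1=-2$, $k_2=2$ and $v_1(t)=\exp(-t)$. All assumptions of [3, Theorem 2] hold, yet the response $x_h(t)=-\exp(-t)$ stays strictly inside the sector and is never projected. By Theorem 1, it still attracts every other response.

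## VI. Conclusion

Incremental attractivity of simplified FHIGS, with a Hurwitz filter and a bounded differentiable input, follows from one two-sided inequality and its integral. Two responses that stay apart would bound the integral of the filter output, while the interval containing them would keep that output away from zero. The argument applies to all sector gains $k_1<k_2$. With two Hurwitz filters, it shows that the only obstruction for such inputs is a pure integrator with $F_1(0)=0\neq F_2(0)$.

## References

[1] D. Deenen, B. Sharif, S. van den Eijnden, H. Nijmeijer, M. Heemels, and M. Heertjes, "Projection-based integrators for improved motion control: Formalization, well-posedness and stability of hybrid integrator-gain systems," *Automatica*, vol. 133, 2021.

[2] S. J. A. M. van den Eijnden, M. F. Heertjes, H. Nijmeijer, and W. P. M. H. Heemels, "A small-gain approach to incremental input-to-state stability analysis of hybrid integrator-gain systems," *IEEE Control Systems Letters*, vol. 7, 2023.

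[3] H. Chu, S. J. A. M. van den Eijnden, M. F. Heertjes, and W. P. M. H. Heemels, "Filtering in projection-based integrators for improved phase characteristics," arXiv:2408.17140, 2024.

[4] K. Burdzy, W. Kang, and K. Ramanan, "The Skorokhod problem in a time-dependent interval," *Stochastic Processes and their Applications*, vol. 119, 2009. Numbering follows arXiv:0712.2863.

[5] M. A. Krasnosel'skiĭ and A. V. Pokrovskiĭ, *Systems with Hysteresis*. Springer, 1989.

[6] A. Pozharskiy, A. Nurkanović, and M. Diehl, "First-order sweeping processes and extended projected dynamical systems: Equivalence, time-discretization and numerical optimal control," arXiv:2412.11320, 2024.

[7] M. Kamenskii, O. Makarenkov, L. Niwanthi, and P. Raynaud de Fitte, "Global stability of almost periodic solutions of monotone sweeping processes and their response to non-monotone perturbations," arXiv:1704.06341, 2017.

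[8] W. P. M. H. Heemels and A. Tanwani, "Existence and completeness of solutions to extended projected dynamical systems and sector-bounded projection-based controllers," *IEEE Control Systems Letters*, vol. 7, 2023, arXiv:2303.09362.
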